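# Sharp Worst-Case Learning Rates for Distribution Regression from Density Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distribution regression from $l$ labelled densities of Hölder smoothness $s$ on $[0,1]$, each observed through $N$ values. The densities are embedded in an infinite dimensional reproducing kernel Hilbert space, and the kernel on the embeddings has an $h$-Hölder feature map. Under the usual regularity and capacity conditions ($\frac12\le r\le1$, $\alpha>\frac12$), we find the minimax error for the worst such kernel up to constants. It is the one stage rate plus a second stage term. On a common grid this term is $N^{-sh}$. When the nodes are chosen freely and the embedding has summable singular values, it is $N^{-sh}(N\min\{N,\log l\})^{-h/2}$, even if the choice is adaptive. For Sobolev embeddings of order below one the exponents change. At order one, for $N\ge\log l$, an iterated logarithm appears. For independent draws from the densities and summable singular values, the term is $(N\min\{N,\log l\})^{-h/2}$. These rates give necessary and sufficient second stage sample sizes.

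**Keywords:** Distribution regression, mean embedding, minimax lower bound, adaptive sampling, Poisson estimator

## 1 Introduction

In distribution regression a real output is predicted from a probability distribution. The first stage of sampling produces labelled distributions $\{(x_i,y_i)\}_{i=1}^l$. The learner sees the labels, but knows each $x_i$ only through a second stage of $N$ observations. A basic question is how large $N$ must be for this loss of information to leave the learning rate unchanged.

Fang, Guo and Zhou [9] give a sufficient size when the observations are independent draws from $x_i$. Their first motivating example is of a different kind: $x_i$ is a density on $[0,1]$, and the observations are its values on a grid. Their theorems do not cover this example. We study it together with two other schemes.

- **Grid.** The learner sees $x_i(j/N)$ for $j=1,\dots,N$.
- **Free nodes.** The learner evaluates each $x_i$ at no more than $N$ points. Each point may be random and may depend on all labels and on all values seen so far, from any of the densities.
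- **Independent draws.** The learner sees $N$ independent points drawn from each $x_i$.

Let $k$ be a Mercer kernel on $[0,1]$ with reproducing kernel Hilbert space (RKHS) $H$. The *mean embedding* of a finite signed measure $x$ is $\mu_x=\int k(\cdot,\xi)\,dx(\xi)$, and we identify a density with its measure. The embeddings of all probability measures form a compact convex set $X_\mu\subset H$. A second Mercer kernel $K$ on $X_\mu$, with RKHS $\mathcal H_K$, describes the regression function.

Our goal is to determine how far the assumptions of [9] allow $N$ to be reduced. A single embedding can be computed with error $N^{-s}$ from the grid, $N^{-s-1/2}$ from random nodes, and $N^{-1/2}$ from independent draws. One might expect these errors to limit learning. We show that this is so for the grid, but that in the other two schemes a large first stage compensates for part of the second. For the embeddings listed in Theorem 2 we find the exact amount by matching upper and lower bounds.

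Section 2 states the results and Section 3 relates them to earlier work. Section 4 constructs and analyzes the estimator. Section 5 proves the main theorems, and the appendix proves a lemma needed for the Sobolev space of order one.

## 2 Main Results

Throughout, $H$ is infinite dimensional, $l\ge3$, and
$$s>0,\qquad 0<h\le1,\qquad \tfrac12\le r\le1,\qquad \alpha>\tfrac12,\qquad \beta=\frac{2\alpha r}{4\alpha r+1}.$$
Let $p$ be the largest integer below $s$. The norm $\|x\|_{C^s}$ is the maximum of $\|x\|_\infty,\dots,\|x^{(p)}\|_\infty$ and the $(s-p)$-Hölder constant of $x^{(p)}$. Let $\mathcal X$ be the set of probability densities on $[0,1]$ with $\|x\|_{C^s}\le2$.

Fix $L,M,c>0$. Write $K_\mu=K(\mu,\cdot)$ and $\kappa=\sup_\mu\|K_\mu\|_K$. As in [9], we assume
$$\|K_\mu-K_{\mu'}\|_K\le L\|\mu-\mu'\|_H^h,\qquad \mu,\mu'\in X_\mu. \tag{1}$$

The pairs $(x_i,y_i)$ are drawn independently from a law $\rho$ on $\mathcal X\times[-M,M]$ with $E[y|x]=f_\rho(\mu_x)$. Let $\|f\|_\rho^2=Ef(\mu_x)^2$ and $L_Kf=E[f(\mu_x)K_{\mu_x}]$. Denote by $\mathcal P(K)$ the set of such laws that satisfy the *regularity condition*
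$$f_\rho=L_K^rg_\rho,\qquad\|g_\rho\|_\rho\le M, \tag{2}$$
and the *capacity condition*
$$\mathcal N(\lambda)=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)\le c\lambda^{-\frac1{2\alpha}},\qquad\lambda>0. \tag{3}$$
For each scheme $*\in\{\mathrm{grid},\mathrm{free},\mathrm{iid}\}$ the minimax error is
$$\mathcal E_*(l,N;K)=\inf_{\hat f}\sup_{\rho\in\mathcal P(K)}E\|\hat f-f_\rho\|_\rho .$$
The infimum runs over all estimators and, for free nodes, over all rules for choosing the nodes. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $k,s,h,r,\alpha,L,M,c,\kappa$.

Let $\sigma_1\ge\sigma_2\ge\dots>0$ be the singular values of the inclusion $H\subset L^2[0,1]$. Then $\sum\sigma_j^2<\infty$, and $H$ has an orthonormal basis $\{e_j\}$ such that $\int w^2=\sum\sigma_j^2\langle w,e_j\rangle_H^2$ for $w\in H$. For $R\ge1$ put
$$\tau(R)=\frac1{\sqrt R}\sum_{j\le R}\sigma_j+\Big(\sum_{j>R}\sigma_j^2\Big)^{1/2}.$$
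We write $H=W^t$ when $H$ is the Sobolev space $W_2^t[0,1]$ with an equivalent norm. In that case $\sigma_j\asymp j^{-t}$ [8]. Thus
$$\tau(R)\asymp\begin{cases}R^{-1/2},&\sum\sigma_j<\infty,\\ R^{-1/2}\log(eR),&H=W^1,\\ R^{1/2-t},&H=W^t,\ \frac12<t<1,\end{cases} \tag{4}$$
where the first line uses $j\sigma_j\le\sum_i\sigma_i$. The first line covers the Gaussian kernel and $W^t$ with $t>1$. The second covers the Laplace kernel. Define
$$R=\min\{N,\log l\},\qquad\delta_{\rm grid}=N^{-s},\qquad\delta_{\rm free}=N^{-s-\frac12}\tau(R),\qquad\delta_{\rm iid}=N^{-\frac12}\tau(R).$$

**Theorem 1.** *For every Mercer kernel $K$ satisfying (1) and each of the three schemes,*
$$\mathcal E_*(l,N;K)\lesssim l^{-\beta}+\delta_*^h .$$
*For free nodes the bound is attained with nodes chosen independently of the data.*

**Theorem 2.** *In each of the following cases there is a Mercer kernel $K$ satisfying (1), independent of $l$ and $N$, such that*
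$$\mathcal E_*(l,N;K)\gtrsim l^{-\beta}+\delta_*^h .$$

*(a) The grid, for every $k$ and all $l,N$.*

*(b) Free nodes, when $\sum\sigma_j<\infty$, for all $l,N$.*

*(c) Free nodes, when $H=W^t$ with $\frac12<t<1$, for all $l,N$.*

*(d) Free nodes, when $H=W^1$, for $N\ge\log l$.*

*(e) Independent draws, when $\sum\sigma_j<\infty$, for all $l,N$.*

**Corollary 3.** *Let $l\to\infty$ and $N=N(l)$. In each case below, $\mathcal E_*(l,N;K)=O(l^{-\beta})$ holds for every $K$ satisfying (1) if and only if $\liminf N/N_*>0$.*

| Scheme | Embedding | $N_*$ |
|---|---|---|
| Grid | any | $l^{\beta/(hs)}$ |
| Free nodes | $\sum\sigma_j<\infty$ | $\big(l^{2\beta/h}/\log l\big)^{1/(2s+1)}$ |
| Free nodes | $W^1$ | $\big(l^{2\beta/h}(\log\log l)^2/\log l\big)^{1/(2s+1)}$ |
| Free nodes | $W^t$, $\frac12<t<1$ | $\big(l^{2\beta/h}/(\log l)^{2t-1}\big)^{1/(2s+1)}$ |
| Independent draws | $\sum\sigma_j<\infty$ | $l^{2\beta/h}/\log l$ |

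## 3 Comparison and Discussion

The rate $l^{-\beta}$ is the optimal one stage rate [6]. For independent draws and $r>\frac12$, Szabó et al. [15] reach it by ridge regression with $N=l^{\frac{2\alpha+4\alpha r}{h(4\alpha r+1)}}\log l$. Fang, Guo and Zhou [9] remove the logarithm and include $r=\frac12$. Both papers allow arbitrary input distributions. For densities in $\mathcal X$ and summable singular values, Corollary 3 shows that a modified estimator divides the size in [9] by
$$l^{\frac{2\alpha}{h(4\alpha r+1)}}\log l,$$
and that no estimator can go further under (1)–(3). This lower bound also applies to the larger input class of [9].

Sufficient sizes for other algorithms appear in [12, 13, 19]. Bachoc et al. [1] improve the requirement of [15] for a Gaussian kernel $K$ by using the unbiasedness of empirical embeddings. Theorem 2 concerns the worst kernel satisfying (1), so it leaves room for further gains with particular smooth kernels.

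Common and independent designs have been compared for estimating a mean curve [5], and discretely observed functional linear regression is treated in [20]. We know of no earlier minimax rates for distribution regression from density values. The natural benchmark is the integration of one $C^s$ function, where the optimal error is $N^{-s}$ for deterministic methods and $N^{-s-1/2}$ for randomized ones [2]. With summable singular values, $\delta_{\rm free}$ beats the randomized rate by the factor $\sqrt R$. For $l\ge e^N$ it has order $N^{-s-1}$, which is also the optimal error of quantum integration [14]. For $W^t$ with $t<1$ the improvement stops at $N^{-s-t}$.

The closest precedent for this gain is the estimation of a population of coin biases [16, 18]. There $l$ coins tossed $N$ times each give Wasserstein errors $1/N$ and $(N\log l)^{-1/2}$ in suitable ranges. In our problem the unknown object is infinite dimensional, its spectrum determines the gain through $\tau$, and the lower bound must withstand adaptive evaluations.

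Several tools are borrowed. Lemma 4 is a form of the second order decomposition of [9, 11]. Projecting a corrected covariance onto the positive cone is familiar from regression with measurement errors [7]. Lemma 6 applies the Poisson estimator of an exponential (see [3]) to the translation operator. Lemmas 7 and 8 use the link between bounded indistinguishability and secret sharing [4].

We do not determine the exact rate for $H=W^1$ when $N<\log l$, or for independent draws when $\sum\sigma_j=\infty$. Our estimator uses the parameters of the class, and we make no claim about its computational cost.

## 4 Bounding Errors by Debiased Features

We replace each unknown feature $K_{\mu_{x_i}}$ by two conditionally independent estimates $U_i,V_i\in\mathcal H_K$ and set
$$\hat T=\Big[\frac1{2l}\sum_{i=1}^l(U_i\otimes V_i+V_i\otimes U_i)\Big]_+,\qquad \hat f=(\hat T+\lambda I)^{-1}\frac1l\sum_{i=1}^ly_iU_i, \tag{5}$$
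where $[\cdot]_+$ is the positive part. We first show that the variance of the estimates may exceed the square of their bias bound by a power of $l$ at no cost. We then use this freedom to reduce the bias. Fix $\gamma=\min\{\frac1{32},\frac1{8\alpha+2}\}$.

**Lemma 4.** *If $A,B\succeq\lambda I$ are bounded self-adjoint operators and $\lambda>0$, then*
$$\|B^{1/2}A^{-1/2}\|\le1+\lambda^{-1/2}\|B^{-1/2}(B-A)\|.$$

*Proof.* Write the right side as $1+\Delta$. For a vector $f$ put $a=\|A^{1/2}f\|$ and $b=\|B^{1/2}f\|$. Then
$$b^2=a^2+\langle B^{-1/2}(B-A)f,B^{1/2}f\rangle\le a^2+\Delta ab,$$
which gives $b\le(1+\Delta)a$. □

**Proposition 5.** *Let $\rho\in\mathcal P(K)$ and $0<\varepsilon\le1$, and let $(x_i,y_i,U_i,V_i)$ be i.i.d. Suppose that, given $(x_i,y_i)$, the elements $U_i,V_i$ are independent with a common mean $\varphi_i=\varphi(x_i)$ and variances at most $\varepsilon^2l^\gamma$. Suppose also that $\|\varphi_i-K_{\mu_{x_i}}\|_K\le\varepsilon$. Then (5) with $\lambda=\max\{\varepsilon^2,l^{-\beta/r}\}$ satisfies*
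$$E\|\hat f-f_\rho\|_\rho\lesssim l^{-\beta}+\varepsilon .$$

*Proof.* On $\mathcal H_K$ we have $L_K=E[K_{\mu_x}\otimes K_{\mu_x}]$ and $\|f\|_\rho=\|L_K^{1/2}f\|_K$. By (2), $f_\rho=L_K^{r-1/2}g$ with $\|g\|_K\le M$. Put $D=\{(x_i,y_i)\}_{i=1}^l$ and
$$T=E[\varphi_1\otimes\varphi_1],\quad T_D=\frac1l\sum_i\varphi_i\otimes\varphi_i,\quad B=T+\lambda I,\quad A=T_D+\lambda I,\quad\hat A=\hat T+\lambda I.$$
Since $L_K\preceq2T+2\varepsilon^2I$, we have $L_K+\lambda I\preceq3B$. It therefore suffices to bound $E\|B^{1/2}(\hat f-f_\rho)\|_K$. The same inequality gives
$$\operatorname{Tr}(B^{-1}T)=E\|B^{-1/2}\varphi_1\|_K^2\le6\mathcal N(\lambda)+2.$$
By (3) and the choice of $\lambda$,
$$\frac{\operatorname{Tr}(B^{-1}T)}l\lesssim l^{-2\beta}\le\lambda,\qquad l\lambda\ge l^{2\gamma},\qquad\lambda^r\le l^{-\beta}+\varepsilon. \tag{6}$$

We first bound the operator errors. Independence and (6) give
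$$E\|B^{-1/2}(T-T_D)\|_{HS}^2\le(\kappa+1)^2\operatorname{Tr}(B^{-1}T)/l\lesssim\lambda.$$
Given $D$, the operator $U_i\otimes V_i$ has mean $\varphi_i\otimes\varphi_i$ and Hilbert–Schmidt variance at most
$$(\|\varphi_i\|_K^2+\varepsilon^2l^\gamma)^2-\|\varphi_i\|_K^4\lesssim\varepsilon^2l^{2\gamma}.$$
Symmetrization and taking the positive part are nonexpansive in this norm, and both fix $T_D$. Hence
$$E\Big[\|\hat T-T_D\|_{HS}^2+\Big\|\frac1l\sum_iy_i(U_i-\varphi_i)\Big\|_K^2\ \Big|\ D\Big]\lesssim\varepsilon^2l^{2\gamma-1}\le\varepsilon^2\lambda\le\lambda^2. \tag{7}$$
By Lemma 4, the norms $Q=\|B^{1/2}A^{-1/2}\|$ and $\hat Q=\|B^{1/2}\hat A^{-1/2}\|$ satisfy $EQ^2+E\hat Q^2\lesssim1$.

We decompose the error through $\bar f=A^{-1}\frac1l\sum_iy_i\varphi_i$. Write
$$\bar f=A^{-1}T_Df_\rho+A^{-1/2}w,\qquad w=A^{-1/2}\frac1l\sum_i\big(y_i-\langle f_\rho,\varphi_i\rangle_K\big)\varphi_i .$$
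Each residual is the centered noise $y_i-f_\rho(\mu_{x_i})$ plus a term of size at most $\varepsilon\|f_\rho\|_K$. The latter terms contribute at most $\varepsilon\|f_\rho\|_K$ to $\|w\|_K$, because the map $a\mapsto l^{-1/2}A^{-1/2}\sum a_i\varphi_i$ on $\mathbb R^l$ has norm at most one. The contribution of the noise has second moment at most
$$\frac{M^2}lE\operatorname{Tr}(A^{-1}T_D)\le\frac{M^2}l\operatorname{Tr}(B^{-1}T),$$
by the operator concavity of $v\mapsto v/(v+\lambda)$. Thus $E\|w\|_K^2\lesssim\varepsilon^2+l^{-2\beta}\lesssim\lambda$, and so $E\|\bar f\|_K^2\lesssim1$.

We have $\bar f-f_\rho=A^{-1/2}w-\lambda A^{-1}f_\rho$ and
$$\lambda\|B^{-1/2}f_\rho\|_K\le\sqrt3\,\lambda\|(L_K+\lambda I)^{-1/2}L_K^{r-1/2}g\|_K\le\sqrt3M\lambda^r.$$
Therefore
$$E\|B^{1/2}(\bar f-f_\rho)\|_K\le E[Q\|w\|_K]+\sqrt3M\lambda^rEQ^2\lesssim l^{-\beta}+\varepsilon .$$
Finally,
$$\hat f-\bar f=\hat A^{-1}\Big[\frac1l\sum_iy_i(U_i-\varphi_i)+(T_D-\hat T)\bar f\Big].$$
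Since $\bar f$ is a function of $D$, (7) shows that the bracket has second moment $\lesssim\varepsilon^2\lambda$. Also $\|B^{1/2}\hat A^{-1}\|\le\hat Q/\sqrt\lambda$. The Schwarz inequality gives $E\|B^{1/2}(\hat f-\bar f)\|_K\lesssim\varepsilon$. □

Let $\Phi:H\to\mathcal H_K$ be the metric projection onto $X_\mu$ followed by $\mu\mapsto K_\mu$. It is bounded and satisfies (1) on all of $H$.

**Lemma 6.** *Let $\mu_0\in H$ and $\omega>0$ be known. Let $\zeta$ be a bounded random element of $H$, with unknown law, such that*
$$\mu:=\mu_0+E\zeta\in X_\mu,\qquad E\langle\zeta,w\rangle_H^2\le\omega^2\int w^2\quad(w\in H).$$
*Let $R\ge1$, let $n\ge\gamma R$ be an integer, and put $\delta=\omega n^{-1/2}\tau(R)$. From at most $4n$ independent copies of $\zeta$ one can form a randomized estimate $U$ with*
$$\|EU-K_\mu\|_K\lesssim\delta^h,\qquad E\|U-K_\mu\|_K^2\lesssim\delta^{2h}e^{\gamma R}.$$

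*Proof.* We smooth $\Phi$ in the first $m=\lfloor R\rfloor$ coordinates and estimate the smoothed map without bias.

*Smoothing.* Fix a probability density $J=|\psi|^2$ on $\mathbb R$, where $\psi$ has a smooth compactly supported Fourier transform. The Schwarz inequality and Plancherel's theorem give a constant $c_0$ with
$$\int(1+|v|)\,|J^{(a)}(v)|\,dv\le c_0^a,\qquad a\ge1.$$
Identify $\operatorname{span}\{e_1,\dots,e_m\}$ with $\mathbb R^m$, and let $\Pi$ be the projection onto it. Let $\bar\zeta$ be the mean of $n$ copies of $\zeta$, and put $\mu_1=\mu_0+(I-\Pi)\bar\zeta$. Choose widths $b_j>0$ by
$$b_j^2=\frac{c_0^2\omega^2\sigma_j}{n\gamma R}\sum_{i\le m}\sigma_i,\qquad\text{so that}\qquad|b|\lesssim\delta,\qquad\frac{c_0^2\omega^2}n\sum_{j\le m}\frac{\sigma_j^2}{b_j^2}=\gamma R. \tag{8}$$
For $z\in\mathbb R^m$ define
$$F(z)=\int_{\mathbb R^m}\Phi\Big(\mu_1+z-\sum_jb_jv_je_j\Big)\prod_jJ(v_j)\,dv .$$
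Put $z_0=\Pi E\zeta$. The vector $\mu_1+z_0-\mu=(I-\Pi)(\bar\zeta-E\zeta)$ has second moment at most $\omega^2n^{-1}\sum_{j>m}\sigma_j^2\le\delta^2$. Hence
$$E\|F(z_0)-K_\mu\|_K^2\lesssim\delta^{2h}. \tag{9}$$
For a multi-index $\nu\ne0$, put the derivatives on $J$ and choose $i$ with $\nu_i\ge1$. Since $\int J^{(\nu_i)}=0$, we may subtract from $\Phi$ its value at $v_i=0$. This gives
$$\sup_z\|\partial^\nu F(z)\|_K\le L|b|^h\prod_j(c_0/b_j)^{\nu_j}. \tag{10}$$

*Unbiased estimation.* Take a Poisson variable $P$ with mean $n$ and fresh copies $\zeta_1,\zeta_2,\dots$, all independent, and set
$$\Psi=\Big[\prod_{i=1}^P\Big(1+\frac{\Pi\zeta_i\cdot\nabla}n\Big)F\Big](0).$$
Let $S=E[\Pi\zeta\,(\Pi\zeta)^{\mathsf T}]$. The random polynomial $G(w)=\prod_{i\le P}(1+\Pi\zeta_i\cdot w/n)$ satisfies
$$EG(w)=e^{z_0\cdot w},\qquad E[G(w)G(w')]=\exp\big(z_0\cdot w+z_0\cdot w'+w^{\mathsf T}Sw'/n\big).$$
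Condition on $\bar\zeta$ and substitute $\nabla_z,\nabla_{z'}$ for $w,w'$. Apply the two identities to $F(z)$ and to $\langle F(z),F(z')\rangle_K$ at the origin. All series converge absolutely in expectation, by (10), the boundedness of $\zeta$ and the exponential moments of $P$. By (10) again, $e^{z_0\cdot\nabla}$ acts as translation by $z_0$. Thus $\Psi$ has conditional mean $F(z_0)$ and conditional variance
$$\sum_{a\ge1}\frac{\langle S^{\otimes a}\nabla^aF(z_0),\nabla^aF(z_0)\rangle}{a!\,n^a}.$$
Since $0\preceq S\preceq\omega^2\operatorname{diag}(\sigma_j^2)$, the same order holds for the tensor powers. By (10) and (8), the variance is at most
$$L^2|b|^{2h}\sum_{a\ge1}\frac{(\gamma R)^a}{a!}\lesssim\delta^{2h}e^{\gamma R}.$$
Together with (9), this proves both asserted bounds for $\Psi$.

*Truncation.* Put $U=\Psi$ if $P\le3n$, and $U=\Phi(\mu_0+\bar\zeta)$ otherwise. As $\sum_j\sigma_j^2\le R\,\tau(R)^2$, we have
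$$E\|\Phi(\mu_0+\bar\zeta)-K_\mu\|_K^2\le L^2(R\delta^2)^h\lesssim\delta^{2h}e^{\gamma R}.$$
This gives the second moment bound for $U$. Moreover $\mathbb P(P>3n)\le3^{-3n}E3^P\le e^{-n}$. The Schwarz inequality then gives $\|EU-E\Psi\|_K\lesssim\delta^he^{(\gamma R-n)/2}\le\delta^h$. □

## 5 Proofs of Main Results

*Proof of Theorem 1.* The estimator $\hat f=0$ has error at most $M$. We may therefore assume that $N\ge16(p+1)$ and that $\delta_*$ is below a small constant. It remains to construct $U_i,V_i$ satisfying Proposition 5 with $\varepsilon\asymp\delta_*^h$.

For the grid, local Lagrange interpolation of degree $p$ gives $\tilde x$ with $\|x-\tilde x\|_\infty\lesssim N^{-s}$. Take $U=V=\Phi(\mu_{\tilde x})$.

For free nodes, form $\tilde x$ from a grid of $\lfloor N/2\rfloor$ points. Put $\mu_0=\mu_{\tilde x}$ and $\zeta=(x-\tilde x)(\xi)\,k(\cdot,\xi)$, with $\xi$ uniform on $[0,1]$. Each copy of $\zeta$ costs one evaluation, and Lemma 6 applies with $\mu=\mu_x$ and $\omega\asymp N^{-s}$.

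For independent draws, put $\mu_0=0$ and $\zeta=k(\cdot,\xi)$, with $\xi$ drawn from $x$. Lemma 6 applies with $\mu=\mu_x$ and $\omega=\sqrt2$.

In the last two cases take $n=\lfloor N/16\rfloor\ge\gamma R$ and apply Lemma 6 twice, independently. This uses at most $N$ observations in total, and $e^{\gamma R}\le l^\gamma$. □

For the lower bounds we construct two laws of densities that are hard to distinguish although their embeddings are separated. We begin with laws on binary arrays. The *transcript* of a procedure consists of its random choices and the answers it receives.

**Lemma 7.** *For every $m\ge1$ there are laws $\nu_0,\nu_1$ on $\{0,1\}^m$ that have the same marginal on every set of at most $m/10$ coordinates, and whose supports are at Hamming distance greater than $m/10$.*

*Proof.* The entropy bound for binomial sums gives $V:=\sum_{i\le m/10}\binom mi<2^{m/2}$. A maximal set of words with pairwise distances greater than $m/10$ has at least $2^m/V>V$ elements. It therefore carries a nonzero signed measure that annihilates all $V$ multilinear monomials of degree at most $m/10$. The positive and negative parts of this measure have equal mass. Normalize them. □

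**Lemma 8.** *Let $N,R$ be powers of $4$ with $1\le R\le N/4$. Put $q=\sqrt{N/R}$, let $m\in\{1,R\}$, and put $n=20N/m$. There are two laws on binary $m\times2n$ arrays with the following properties.*

*(i) If one array is taken from each support, their row sums differ by at least $q/2$ in more than $m/10$ rows.*

*(ii) For every randomized adaptive procedure reading at most $N$ entries, the two laws of the transcript are within total variation distance $e^{-R}$. They are equal if $R=N/4$.*

*Proof.* For the law with index $a\in\{0,1\}$, draw a word $v$ from $\nu_a$. Then draw the rows independently, with row $j$ uniform among the rows whose sum is congruent to $v_jq/2$ modulo $q$. Property (i) follows from Lemma 7.

By Fourier inversion modulo $q$, a sum of at least $n$ fair bits lies in a given residue class with probability between $(1-\eta)/q$ and $(1+\eta)/q$, where
$$\eta=\sum_{j=1}^{q-1}|\cos(\pi j/q)|^n\le2\sum_{j\ge1}e^{-\pi^2j^2n/(2q^2)}\le\tfrac12e^{-40R/m}.$$
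Here we used $n/q^2=20R/m\ge20$. If $q=2$, then $\eta=0$.

Consequently, given $v_j$, each value of the first half of row $j$ has probability at least $(1-2\eta)2^{-n}$. We can thus generate the rows as follows. Mark each row independently with probability $2\eta$, independently of $v$. Fill the first half of each unmarked row with fair bits. Draw the remaining entries of row $j$ from the appropriate residual and conditional laws, which depend on $v$ only through $v_j$.

Given $v$, the rows are independent and each is exchangeable. We may therefore answer queries to new positions in a row by revealing that row from left to right, without changing the law of the transcript. This simulation consults $v_j$ only if row $j$ is marked or more than $n$ of its entries are read. The latter happens for at most $N/n=m/20$ rows.

If at most $m/20$ rows are marked, then at most $m/10$ coordinates of $v$ are consulted. By Lemma 7, each possible sequence of answers then has the same probability for $a=0$ and $a=1$. The remaining event has probability at most
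$$2^m(2\eta)^{m/20}\le2^me^{-2R}\le e^{-R},$$
and probability zero if $q=2$. □

To turn arrays into densities, take two disjoint intervals $I,I'$ of equal length. Divide them into equally many equal cells, of length $\asymp1/N$. Inside each cell place a rescaled copy, of height $N^{-s}$, of a fixed nonnegative smooth bump. The $i$th *dipole* $g_i$ is the $i$th bump in $I$ minus the $i$th bump in $I'$. For dipoles with disjoint supports and coefficients $|\theta_i|\le1$, the function $g_\theta=\sum\theta_ig_i$ satisfies
$$\int g_\theta=0,\qquad\|g_\theta\|_\infty\le N^{-s},\qquad\|g_\theta\|_{C^s}\lesssim1. \tag{11}$$
Each value of $g_\theta$ depends on at most one coefficient.

The case $H=W^1$ needs many scales at once. The following lemma is proved in the appendix.

**Lemma 9.** *Let $H=W^1$. There are $R_0,c_1>0$ such that, for $R_0\le R\le N$, there exist $n\asymp N$ dipoles and two laws on $[-1,1]^n$ with the following properties. For $\theta,\theta'$ in the two respective supports,*
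$$\|\mu_{g_\theta}-\mu_{g_{\theta'}}\|_H\gtrsim N^{-s-1/2}R^{-1/2}\log R.$$
*For every randomized adaptive procedure reading at most $N$ coefficients, the two laws of the transcript are within total variation distance $e^{-c_1R}$.*

Next we define the kernel. Fix an integer $d\ge2$ with $(2\alpha-1)d>2$. Choose $w_1,\dots,w_d\in H$ such that $1,w_1,\dots,w_d$ are linearly independent. Choose smooth functions $\psi_j$ with $\int\psi_j=0$ and $\int w_i\psi_j=\mathbf 1_{i=j}$. After rescaling both families, the densities
$$x^z=1+\sum_jz_j\psi_j,\qquad z\in[0,4]^d,$$
satisfy $\|x^z-1\|_{C^s}\le\frac12$. The coordinates $z_i(\mu)=\langle w_i,\mu\rangle_H-\int w_i$ satisfy $z(\mu_{x^z})=z$. Put $\chi=\min\{1,(2-z_d)_+\}$.

Let $u:X_\mu\to[0,1]$ satisfy $|u(\mu)-u(\mu')|\le\|\mu-\mu'\|_H^h$. Put $\tilde u=(1-\chi)(1+u)$ and
$$K(\mu,\mu')=\kappa_0^2\Big[\chi(\mu)\chi(\mu')\sum_{\nu\in\mathbb Z^d}\frac{\cos\big(2\pi\nu\cdot(z(\mu)-z(\mu'))\big)}{(1+|\nu|^2)^{\alpha d}}+\tilde u(\mu)\tilde u(\mu')\Big]. \tag{12}$$
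The periodic kernel has a bounded Lipschitz feature map, since $\sum|\nu|^2(1+|\nu|^2)^{-\alpha d}<\infty$. Hence (12) is a Mercer kernel satisfying (1) when the constant $\kappa_0>0$ is small.

**Proposition 10.** *For a sufficiently small constant $\kappa_0$, the kernel (12) has the following properties in each scheme.*

*(i) $\mathcal E_*(l,N;K)\gtrsim l^{-\beta}$.*

*(ii) Let $\pi_0,\pi_1$ be laws on $\mathcal X$ under which $z_d(\mu_x)\ge2$. Suppose that $u(\mu_x)=0$ almost surely under $\pi_0$ and $u(\mu_x)=\varepsilon$ almost surely under $\pi_1$. Suppose that, for every procedure making $N$ observations of one density, the two laws of the transcript are within total variation distance $l^{-2}$. Then $\mathcal E_*(l,N;K)\gtrsim\varepsilon$.*

*Proof.* We use labels $y\in\{-M,M\}$, whose conditional law is determined by the regression function.

(i) Let $x=x^z$ with $z$ uniform on $[0,1]^d$, and reveal the $x_i$ to the learner. Then $L_K$ has orthonormal trigonometric eigenfunctions $\phi_j$ with eigenvalues $\asymp\kappa_0^2j^{-2\alpha}$. So (3) holds for small $\kappa_0$. Put $m=\lceil l^{1/(4\alpha r+1)}\rceil$ and
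$$f_\theta=c_2l^{-1/2}\sum_{j\le m}\theta_j\phi_j,\qquad\theta\in\{-1,1\}^m.$$
We have $\|L_K^{-r}f_\theta\|_\rho\lesssim c_2$, and hence $\|f_\theta\|_\infty\lesssim c_2$. For small $c_2$, condition (2) holds and $|f_\theta|\le M/2$.

The data laws for neighboring sign vectors have Kullback–Leibler divergence at most $16c_2^2/(3M^2)$. For small $c_2$ their total variation distance is thus at most $\frac12$. Assouad's lemma [17, Theorem 2.12] then says that every estimator of $\theta$ has worst-case expected Hamming error at least $m/4$. If $W$ of the signs of $\langle\hat f,\phi_j\rangle_\rho$ are wrong, then
$$\|\hat f-f_\theta\|_\rho\ge c_2\sqrt{W/l}\ge c_2W/\sqrt{ml}.$$
The minimax error is therefore $\gtrsim\sqrt{m/l}\ge l^{-\beta}$.

(ii) Let $\rho_0$ have input law $\pi_0$, and let $\rho_1$ have input law $\frac12(\pi_0+\pi_1)$. Take the regression functions
$$f_0=c_2(1+u),\qquad f_1=\frac{c_2(1+u)}{1+\varepsilon/2}.$$
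For either law, $L_K$ has a single nonzero eigenvalue $\lambda_1\in[\kappa_0^2,4\kappa_0^2]$, with eigenfunction $1+u$. Moreover $\mathcal N(\lambda)=\lambda_1/(\lambda_1+\lambda)\le(\lambda_1/\lambda)^{1/(2\alpha)}$. Both laws lie in $\mathcal P(K)$ if first $\kappa_0$ and then $c_2$ are chosen small.

Under both laws $Ey=c_2$, so the labels have the same distribution. Under $\rho_1$, let $a_i$ indicate the mixture component of $x_i$. The function $f_1$ is constant on each component. Hence, given all labels and all $a_i$, the densities are independent with laws $\pi_{a_i}$.

Change the $a_i$ to zero one at a time. In each step the other densities can be treated as internal randomness of the procedure, so the law of the data changes by at most $l^{-2}$. The data laws under $\rho_0$ and $\rho_1$ are thus within distance $1/l\le\frac13$. Both loss norms dominate $2^{-1/2}\|\cdot\|_{L^2(\pi_0)}$, and $\|f_0-f_1\|_{L^2(\pi_0)}\ge c_2\varepsilon/3$. By the triangle inequality, the two risks of any estimator have sum at least $\frac23\cdot\frac{c_2\varepsilon}{3\sqrt2}$. □

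*Proof of Theorem 2.* By Proposition 10(i), only the term $\delta_*^h$ remains. Since $w_1$ is continuous and not constant, there are disjoint intervals $I,I'$ of equal length with $\inf_Iw_1>\sup_{I'}w_1$. Dipoles on these intervals satisfy
$$\int w_1g_i\asymp N^{-s-1}. \tag{13}$$
Below, $c_3>0$ is a small constant.

*Case (a).* Put $x_0=x^{(0,\dots,0,3)}$ and $u(\mu)=\min\{1,\|\mu-\mu_{x_0}\|_H^h\}$. Among $2N$ dipoles on $I,I'$, at least $N$ vanish on the grid. Let $x_1$ be $x_0$ plus $c_3$ times their sum. By (11), $x_1\in\mathcal X$ and $z_d(\mu_{x_1})\ge2$. By (13), $u(\mu_{x_1})\gtrsim N^{-sh}$. Apply Proposition 10(ii) to the point masses at $x_0$ and $x_1$.

For the other cases, temporarily regard $N$ and $R$ as independent parameters. List the pairs $(N,R)$ of powers of $4$ with $1\le R\le N/4$ in lexicographic order, keeping only $R\ge R_0$ in case (d). The position $\iota\ge1$ of a pair in the list satisfies $\iota\lesssim\log^2N$. For each pair we construct two laws of densities whose sets of embeddings $S_0^\iota,S_1^\iota$ satisfy
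$$\operatorname{dist}(S_0^\iota,S_1^\iota)\gtrsim\delta_*. \tag{14}$$
In cases (b), (c) and (d), the densities are $x^{(0,\dots,0,3+1/\iota)}+c_3g_\theta$. An evaluation can then be simulated by reading one coefficient.

*Case (b).* Draw $\theta$ from Lemma 8 with $m=1$, and use $2n$ dipoles on $I,I'$. Multiply the dipoles by factors in $(0,1]$ so that all integrals in (13) equal the smallest one. Testing against $w_1$ gives a separation $\gtrsim qN^{-s-1}=N^{-s-1/2}R^{-1/2}$.

*Case (c).* Draw $\theta$ from Lemma 8 with $m=R$. For row $j$ use $2n$ dipoles on the images of $[\frac18,\frac38]$ and $[\frac58,\frac78]$ under $\xi\mapsto(j-1+\xi)/m$. The cells have length $1/(160N)$. Fix a smooth function $w_0$ supported in $(0,\frac12)$ and equal to one on $[\frac18,\frac38]$.

For any choice of signs, the function $w(\xi)=\sum_j\pm w_0(m\xi-j+1)$ satisfies $\|w\|_{L^2}\lesssim1$ and $\|w\|_{W^1}\lesssim m$. By interpolation, $\|w\|_H\lesssim m^t$. Given $\theta,\theta'$ from the two supports, use the signs of the differences of their row sums. Then $\int w(g_\theta-g_{\theta'})\gtrsim mqN^{-s-1}$, so the separation is
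$$\gtrsim m^{1-t}qN^{-s-1}=N^{-s-1/2}R^{1/2-t}.$$

*Case (d).* Use Lemma 9.

*Case (e).* Draw $\theta$ from Lemma 8 with $m=1$, and let $\bar\theta$ be the mean of its entries. Take the density $x^{(\bar\theta,0,\dots,0,3+1/\iota)}$. A draw from it can be simulated by reading a uniformly chosen entry $\theta_i$ and drawing from $x^{(\theta_i,0,\dots,0,3+1/\iota)}$. Testing against $w_1$ gives a separation $\gtrsim q/N=(NR)^{-1/2}$.

In view of (4), this proves (14) in all four cases.

*One kernel for all pairs.* Since $N^{-s}\lesssim\iota^{-2}$, (11) allows us to fix $c_3$ so that all these densities lie in $\mathcal X$ and satisfy $|z_d-3-1/\iota|\le\iota^{-2}/8$. For $\iota'\ne\iota$ we have $|1/\iota-1/\iota'|\ge(\iota^{-2}+\iota'^{-2})/4$. Therefore the distance from $S_1^\iota$ to every set with another index is at least
$$\frac{\iota^{-2}}{8\|w_d\|_H}\gtrsim N^{-1/2}\gtrsim\delta_* .$$
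Together with (14), this gives numbers $\Delta_\iota\le1$ with $\Delta_\iota\asymp\delta_*$ such that $S_1^\iota$ is at distance at least $\Delta_\iota$ from all the other sets. Define
$$u(\mu)=\sup_\iota\big(\Delta_\iota^h-\operatorname{dist}(\mu,S_1^\iota)^h\big)_+ .$$
This function takes values in $[0,1]$ and is $h$-Hölder with constant one. It vanishes on every $S_0^\iota$ and equals $\Delta_\iota^h$ on $S_1^\iota$. Let $K$ be the corresponding kernel (12).

Now fix the actual sizes $l,N$. In cases (b), (c) and (e), let $N'$ be the least power of $4$ with $N'\ge\max\{N,4\}$. Let $R'$ be the smaller of $N'/4$ and the least power of $4$ exceeding $2\log l$. In case (d), let $R'$ be the least power of $4$ exceeding $\max\{R_0,2c_1^{-1}\log l\}$, and let $N'$ be the least power of $4$ with $N'\ge\max\{N,4R'\}$.

In each case $N'\ge N$, $N'\asymp N$ and $R'\asymp\min\{N,\log l\}$. In case (d) this uses $N\ge\log l$. By Lemma 8 or Lemma 9, the two laws attached to $(N',R')$ give transcripts within distance $l^{-2}$. Proposition 10(ii) and (4) complete the proof. □

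*Proof of Corollary 3.* For the grid, or for $N\ge\log l$, solve $\delta_*^h=O(l^{-\beta})$ using (4) and apply Theorems 1 and 2. For free nodes and independent draws the minimax error is nonincreasing in $N$. The lower bound at $N=\lceil\log l\rceil$ therefore rules out smaller $N$. □

## Appendix

*Proof of Lemma 9.* In this proof, trigonometric polynomials are real and have period one. Besides Bernstein's inequality we use two classical results.

- **Kashin's theorem** [10]. Every $\mathbb R^D$ has a subspace of codimension at most $D/4$ on which $|v|_1\gtrsim\sqrt D\,|v|_2$.
- **The Littlewood–Paley inequality** [21, Chapter XV]. If $P_b$ has frequencies in $[2^b,2^{b+1})$, then $\|(\sum_bP_b^2)^{1/2}\|_{3/2}\lesssim\|\sum_bP_b\|_{3/2}$.

*Step 1: polynomials that are large on many cells.* Identify polynomials of degree below $2^{b+1}$ with their values at $D=2^{b+2}-1$ equally spaced points. This identification preserves the normalized $L^2$ norm. The normalized discrete $L^1$ norm is at most $\|P\|_1+\|P'\|_1/D\lesssim\|P\|_1$.

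Intersect Kashin's subspace with the $2^{b+1}$-dimensional space of polynomials with frequencies in $[2^b,2^{b+1})$. The intersection contains a space $E_b$ of dimension $2^b$ on which $\|P\|_1\gtrsim\|P\|_2$. Put $\Lambda=\lfloor\frac12\log_2R\rfloor$. For $P=\sum_{b=0}^{\Lambda-1}P_b$ with $P_b\in E_b$,
$$\|P\|_{3/2}\gtrsim\Big\|\Big(\sum_bP_b^2\Big)^{1/2}\Big\|_1\ge\Big(\sum_b\|P_b\|_1^2\Big)^{1/2}\gtrsim\|P\|_2 .$$

Take $n\ge N$ dipoles on $[0,\frac14]$ and $[\frac34,1]$. Let $w_P(\xi)$ be $P(4\xi)$ multiplied by a fixed smooth cutoff equal to one on $[0,\frac14]$ and zero on $[\frac12,1]$. Then $\int w_Pg_i$ is a fixed positive multiple of $N^{-s}n^{-1}a_i(P)$, where $a_i(P)$ is a weighted average of $P$ over $[\frac{i-1}n,\frac in]$.

The step function with values $a_i(P)$ differs from $P$ in $L^2$ by at most $\|P'\|_2/n\le2\pi R^{-1/2}\|P\|_2$. For large $R_0$, its $L^{3/2}$ and $L^2$ norms are therefore both comparable to $\|P\|_2$. Hölder's inequality then gives an absolute constant $c_4\in(0,1)$ such that
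$$\#\{i:|a_i(P)|\ge c_4\|P\|_2\}\ge c_4n. \tag{15}$$
Fix $n=\lceil2/c_4\rceil N$.

Join $L^2$-orthonormal bases of the spaces $E_b$ into one family $\phi_1,\dots,\phi_m$, where $m<\sqrt R$. Let $b(j)$ be the level of $\phi_j$, and put
$$Z_j(\theta)=n^{-1/2}\sum_ia_i(\phi_j)\theta_i.$$
For $P=\sum\lambda_j\phi_j$ we have $\|w_P\|_H^2\lesssim\sum4^{b(j)}\lambda_j^2$. By duality,
$$\|\mu_{g_\theta}-\mu_{g_{\theta'}}\|_H^2\gtrsim N^{-2s-1}\sum_j4^{-b(j)}\big(Z_j(\theta)-Z_j(\theta')\big)^2. \tag{16}$$

*Step 2: the two laws.* Call a set of indices *heavy* if, for more than $\Lambda/10$ levels, it contains more than a tenth of the indices of that level. For $a\in\{0,1\}$, draw one bit for each level from the law $\nu_a$ of Lemma 7 on $\{0,1\}^\Lambda$. Then, independently for each level $b$, draw a word in $\{0,1\}^{2^b}$ from the law of Lemma 7 selected by that bit. This defines a law $\bar\nu_a$ on $\{0,1\}^m$.

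The laws $\bar\nu_0,\bar\nu_1$ have the same marginal on each set that is not heavy, because such a marginal depends on at most $\Lambda/10$ of the level bits. Any two words from the two supports differ on a heavy set. Define $\Omega_j>0$ by $\Omega_j^2=R/(\Lambda2^{b(j)})$. Every heavy set $S$ satisfies
$$\sum_{j\in S}\Omega_j^2\ge\frac R{100},\qquad\sum_{j\in S}4^{-b(j)}\Omega_j^{-2}\ge\frac{\Lambda^2}{100R}. \tag{17}$$

Fix smooth nonnegative $2\pi$-periodic functions $p_0,p_1$ with mean one, supported within $\pi/4$ of $2\pi\mathbb Z$ and of $\pi+2\pi\mathbb Z$ respectively. Let $\theta$ be uniform on $[-1,1]^n$, and define
$$G_a(\theta)=\sum_v\bar\nu_a(v)\prod_{j=1}^mp_{v_j}\big(\Omega_jZ_j(\theta)+\vartheta_j\big).$$
The average of $G_0$ over the shift $\vartheta\in[0,2\pi]^m$ is one, so we can fix a shift with $EG_0\ge1$. Our two laws have densities $G_a/EG_a$ with respect to the uniform law. Step 3 shows that $EG_1>0$.

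For $\theta,\theta'$ in the two supports, $|Z_j(\theta)-Z_j(\theta')|\ge\pi/(2\Omega_j)$ on a heavy set of indices. The asserted separation follows from (16) and (17).

*Step 3: the transcripts.* Expanding $p_0,p_1$ in Fourier series gives
$$G_0-G_1=\sum_{\nu\in\mathbb Z^m}A_\nu\exp\Big(\mathrm i\sum_j\nu_j\Omega_jZ_j\Big),\qquad\sum_\nu|A_\nu|\le2C^m,$$
with an absolute constant $C\ge1$. Since $p_0$ and $p_1$ have mean one, $A_\nu$ depends only on the marginals of $\bar\nu_0,\bar\nu_1$ on the support of $\nu$. It vanishes unless that support is heavy.

For a heavy support, the phase equals $n^{-1/2}\sum_ia_i(P)\theta_i$, where $P=\sum\nu_j\Omega_j\phi_j$ satisfies $\|P\|_2^2\ge R/100$ by (17). Under the uniform law, the unread coefficients remain independent and uniform given the transcript $\mathcal T$. By (15), at least $c_4n/2$ of the unread indices satisfy $a_i(P)^2\ge c_4^2R/100$. Using $|\sin v/v|\le e^{-\min\{v^2,1\}/6}$ and $R\le n$, we bound the modulus of the conditional expectation of the exponential by $e^{-c_4^3R/1200}$. Consequently
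$$E\big|E[G_0-G_1\mid\mathcal T]\big|\le2C^{\sqrt R}e^{-c_4^3R/1200}\le e^{-c_1R}$$
for $c_1=c_4^3/2400$ and large $R_0$.

In particular $|EG_0-EG_1|\le e^{-c_1R}$, so $EG_1>0$. The two transcript laws have densities $E[G_a|\mathcal T]/EG_a$ with respect to the transcript law for uniform $\theta$. Since $EG_0\ge1$, their total variation distance is at most
$$\tfrac12\Big(E\big|E[G_0-G_1\mid\mathcal T]\big|+|EG_0-EG_1|\Big)\le e^{-c_1R}.\qquad\square$$
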